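\documentclass[10pt,conference]{IEEEtran}

\usepackage{amsfonts}
\usepackage{amsmath}
\usepackage{amssymb}

\newtheorem{theorem}{\indent Theorem}[section]
\newtheorem{proposition}[theorem]{\indent Proposition}
\newtheorem{definition}{\indent Definition}[section]

\newcommand{\code}{\mathcal{C}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\ff}{\mathbb{F}}
\newcommand{\kk}{\mathbb{K}}
\newcommand{\bld}[1]{\boldsymbol{#1}}
\newcommand{\dd}{d^{\perp}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\wt}{wt}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\rad}{rad}
\newcommand{\qed}{\hspace*{\fill}$\square$\smallskip}

\begin{document}
\title{Hidden Symbols for Linear-Programming Decoding of Reed--Solomon Codes}
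\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The cascaded polytope for a non-binary linear code uses hidden symbols to shrink the linear-programming decoder, without changing its output. We ask how many more errors can be corrected with other hidden symbols. We allow all finite abelian groups as alphabets and all subgroups as local codes, and use the Hamming cost function. Consider Reed--Solomon codes over a field of size $q=p^m$, with dimension and redundancy proportional to $q$. We show that the best polynomial-size decoder of this kind corrects at least $m^{1-o(1)}$ errors as $m\to\infty$, and at most $O(m\min\{m,\log p\})$ errors. Thus the number is bounded over prime fields, and is $(\log q)^{1-o(1)}$ in fixed characteristic. The upper bound follows from a theorem on the dual distance which applies to general linear codes over finite fields.
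\end{abstract}

\section{Introduction}

Linear-programming (LP) decoding was introduced for binary codes in~\cite{FWK}, and for non-binary codes in~\cite{FSBG}. In~\cite{SFBG}, Skachek, Flanagan, Byrne and Greferath gave two smaller descriptions of the non-binary decoder. One of them, the cascaded polytope, follows~\cite{CS} and~\cite{YWF} in adding a hidden symbol for each partial sum of a parity check. It has polynomial size even for classical codes with dense parity-check matrices, and it makes the same decisions as the original decoder.

Partial sums are only one choice of hidden symbols. One could also use linear forms shared by many checks, bits of symbols, tuples of symbols, or trellis states, as in the realizations of codes on graphs~\cite{Forney}. \emph{How many errors does the best such choice correct, if the LP must keep polynomial size?} We study this question for all realizations over finite abelian groups.

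Some limitations are known. Without hidden symbols, a binary LP decoder of length $n$ whose checks all have degree at least $d$ corrects $O(n/d)$ errors; see~\cite{VK} and~\cite[Lemma~3.1]{BA}. The Sherali--Adams and Lasserre hierarchies give little gain for random LDPC codes~\cite{GL}. Cycle-free realizations of Reed--Solomon codes of fixed rate have exponential size~\cite{KT}. The closest general result is due to Pelleriti and Pokutta~\cite{PP}: any linear or semidefinite formulation that certifies relative distance $\eta$ between two $2d$-wise uniform families of binary words has size $\Omega(\eta\exp(c\,d\,\eta^{3/2}))$, for a constant $c>0$. Their model is wider than ours, but with $\eta=t/n$ their bound is trivial for $t\le n^{1/3}$.

In Section~\ref{sec:bounds} we show that a group realization whose local codes have at most $M$ words corrects $O((n/\dd)\log(nM))$ errors, where $\dd$ is the dual distance. For these decoders, the exponent $3/2$ is thereby replaced by $1$. We also prove a second bound, which depends on $M$ only through $\log_p M$, where $p$ is the characteristic. In Section~\ref{sec:new} we construct realizations of Reed--Solomon codes of redundancy $\Omega(q)$ that correct $t$ errors and have size $O(q^4)\cdot p^{\,t^{1+o(1)}}$, for $t$ up to a constant multiple of $\sqrt q$. Section~\ref{sec:poly} combines these results for codes whose dimension is also $\Omega(q)$. For them, parity checks over the code alphabet correct a bounded number of errors, however many checks are used. Group realizations of polynomial size correct an unbounded number exactly when the degree of the field over its prime field is unbounded.

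\section{Linear-programming Decoding with Hidden Symbols}

Let $\ff$ be the field with $q=p^m$ elements, $p$ prime, and let $\Tr:\ff\to\ff_p$ be the trace. Let $\code\subsetneq\ff^n$ be a linear code whose dual $\code^\perp$ has minimum distance $\dd\ge2$. We write $\cI=\{1,\dots,n\}$, and $\wt(\cdot)$ for the Hamming weight. An \emph{additive code} is a subgroup of $\ff^n$.

\begin{definition}
A \emph{group realization} of $\code$ consists of
\begin{itemize}
\item a finite set $\cL$ of hidden symbols;
\item a finite abelian group $G_i$ for each $i\in\cI\cup\cL$, with $G_i=\ff$ for $i\in\cI$;
\item finitely many subgroups $\code_j\subseteq\prod_{i\in\cI_j}G_i$, $j\in\cJ$, called local codes, where the sets $\cI_j$ cover $\cI\cup\cL$.
\end{itemize}
Let $\cB$ be the group of assignments to $\cI\cup\cL$ whose restriction to every $\cI_j$ lies in $\code_j$. We require that the restriction $\pi$ to $\cI$ map $\cB$ onto $\code$.
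\end{definition}

The \emph{size} of the realization is $\sum_j|\code_j|$, and we put $M=\max_j|\code_j|$. For a subfield $\kk\subseteq\ff$, the realization is \emph{$\kk$-linear} if the $G_i$ are $\kk$-vector spaces and the $\code_j$ are subspaces.

The polytope $\cP$ of the realization is defined, as in~\cite{FSBG}, by the following constraints for all $j\in\cJ$:
\begin{equation}
\forall \bld b\in\code_j,\quad w_{j,\bld b}\ge0\;,\qquad
\sum_{\bld b\in\code_j}w_{j,\bld b}=1\;,
\label{eq:P1}
\end{equation}
\begin{equation}
\forall i\in\cI_j,\;\forall\alpha\in G_i,\quad
f_i^{(\alpha)}=\sum_{\bld b\in\code_j,\;b_i=\alpha}w_{j,\bld b}\;.
\label{eq:P2}
\end{equation}
Suppose that $\bld c\in\code$ is sent and $\bld y\in\ff^n$ is received. The decoder minimizes
\begin{equation}
\sum_{i\in\cI}\big(1-f_i^{(y_i)}\big)
\label{eq:cost}
\end{equation}
over $\cP$. Up to a positive factor and an additive constant, this is the log-likelihood cost for the $q$-ary symmetric channel. The decoder \emph{succeeds} if every minimizer has $f_i^{(c_i)}=1$ for all $i\in\cI$. The realization \emph{corrects $t$ errors} if the decoder succeeds whenever $\wt(\bld y-\bld c)\le t$.

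We will use two standard observations. Given $\bld c$ and a point of $\cP$, put $\eps(E)=\sum_{i\in E}(1-f_i^{(c_i)})$ and $\bar E=\cI\setminus E$ for $E\subseteq\cI$. If $E$ contains the error positions, then the cost of the point exceeds that of $\bld c$ by at least $\eps(\bar E)-\eps(E)$. Hence the realization corrects $t$ errors if there is $\vartheta<1$ such that
\begin{equation}
\eps(E)\le\vartheta\,\eps(\bar E)
\label{eq:criterion}
\end{equation}
for all $\bld c\in\code$, all points of $\cP$, and all $E$ with $|E|=t$.

Next, let $\cD\supseteq\code$ be an additive code, and let $H_i(\alpha)\in\ff^n/\cD$ be the class of the word with $\alpha$ in position $i$ and zeros elsewhere. The \emph{cascade} of $\cD$ has hidden symbols $\chi_1,\dots,\chi_{n-1}\in\ff^n/\cD$, and local codes given by
\[
\chi_i=\chi_{i-1}+H_i(b_i)\quad(i\in\cI)\;,\qquad\chi_0=\chi_n=0\;.
\]
This is the syndrome trellis~\cite{Wolf}. Each of its $n$ local codes has at most $q\,|\ff^n/\cD|$ words. By~(\ref{eq:P2}), the local distributions along a cascade fit together as a Markov chain, which generates a random word of $\cD$ with marginals $f_i$. Subtracting $\bld c$, we obtain a random word $\bld z\in\cD$ with
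\begin{equation}
\Pr(z_i=\alpha)=f_i^{(c_i+\alpha)}\qquad(i\in\cI,\;\alpha\in\ff)\;.
\label{eq:marginals}
\end{equation}
The cascades of any family of additive codes with intersection $\code$ together form an $\ff_p$-linear realization of $\code$.

\section{Bounds from the Dual Distance}
\label{sec:bounds}

In this section we find a point of $\cP$ near every received word. It consists of the marginals of a signed measure on $\cB$, defined by a truncated Fourier series. A truncated noise kernel is also used in~\cite{PP}; here the group structure gives direct proofs of non-negativity.

Let $\psi(\alpha)=\omega^{\Tr(\alpha)}$, where $\omega$ is a primitive complex $p$-th root of unity. A \emph{kernel} is a real function $\kappa$ on the non-negative integers with $\kappa(0)=1$ and $\kappa(\ell)=0$ for $\ell\ge\dd-1$. It is \emph{positive} on an additive code $\cD$ if
\begin{equation}
\forall\bld z\in\ff^n,\quad
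\sum_{\bld u\in\cD}\kappa(\wt(\bld u))\,\psi(\bld u\cdot\bld z)\ge0\;.
\label{eq:positive}
\end{equation}
The kernels that we need are supplied by the next proposition.

\begin{proposition}
\label{prop:kernels}
Let $s$ and $M$ be positive integers, and let $\kk$ be a subfield of $\ff$.
\begin{enumerate}
\item There is a kernel with $1-\kappa(1)\le s(s+1)/\dd$ which is positive on every $\kk$-linear code $\cD\supseteq\code^\perp$ with $\dim_\kk(\cD/\code^\perp)\le s$.
\item There is a kernel with $1-\kappa(1)\le4\ln(nM^2)/\dd+1/n$ which is positive on every additive code $\cD\supseteq\code^\perp$ with $|\cD/\code^\perp|\le M$.
\end{enumerate}
\end{proposition}

We postpone its proof to the end of the section, and first derive the bounds.

\begin{theorem}
\label{thm:bounds}
Consider a group realization of $\code$ whose local codes have at most $M$ words.
\begin{enumerate}
\item Let $s\ge1$ be an integer. Suppose that $M\le p^s$, or that the realization is $\kk$-linear and $M\le|\kk|^s$. Then the decoder fails on every error pattern of weight at least
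\[
s(s+1)\,n/\dd\;.
\]
\item In all cases, the decoder fails on every error pattern of weight at least
\[
4\ln(nM^2)\,n/\dd+1\;.
\]
\end{enumerate}
\end{theorem}

\emph{Proof:}
Take $\kappa$ from the corresponding part of Proposition~\ref{prop:kernels}, with $\kk=\ff_p$ in the case $M\le p^s$. For $\bld b\in\cB$, define
\[
\nu(\bld b)=\frac1{|\cB|}\sum_{\bld u\in\ff^n}\kappa(\wt(\bld u))\,
\psi\big(\bld u\cdot(\pi(\bld b)-\bld y)\big)\;.
\]
When we sum over $\bld b$, only the terms with $\bld u\in\code^\perp$ remain, and $\kappa$ removes all of these except $\bld u=\bld0$. So $\nu$ has total mass $1$. Let $w_j$ and $f_i$ be the marginals of $\nu$ on $\cI_j$ and on $i$. They satisfy the equalities in~(\ref{eq:P1}) and~(\ref{eq:P2}).

To prove non-negativity, fix $j$, let $\cB_j$ be the subgroup of $\cB$ vanishing on $\cI_j$, and put
\[
\cD_j=\{\bld u\in\ff^n:\Tr(\bld u\cdot\bld x)=0\mbox{ for all }\bld x\in\pi(\cB_j)\}\;.
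\]
Each entry of $w_j$ is either zero or the mass of a coset $\bld b+\cB_j$, which equals
\begin{equation}
\frac{|\cB_j|}{|\cB|}\sum_{\bld u\in\cD_j}\kappa(\wt(\bld u))\,
\psi\big(\bld u\cdot(\pi(\bld b)-\bld y)\big)\;.
\label{eq:coset}
\end{equation}
We have $\cD_j\supseteq\code^\perp$ and
\[
|\cD_j/\code^\perp|=|\code/\pi(\cB_j)|\le|\cB/\cB_j|\le|\code_j|\le M\;.
\]
The code $\cD_j$ is always $\ff_p$-linear, and it is $\kk$-linear when the realization is. Thus~(\ref{eq:coset}) is non-negative, and we have a point of $\cP$.

It remains to find its cost. For $i\in\cI$, the indicator of $b_i=y_i$ is $q^{-1}\sum_{\lambda\in\ff}\psi(-\lambda(b_i-y_i))$. Multiply it by $\nu(\bld b)$ and sum over $\cB$. The pair $(\lambda,\bld u)$ contributes only if $\bld u-\lambda\bld\delta_i\in\code^\perp$, where $\bld\delta_i$ is the $i$-th unit vector. Since $\wt(\bld u)\le\dd-2$, this forces $\bld u=\lambda\bld\delta_i$. Therefore
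\[
f_i^{(y_i)}=\frac{1+(q-1)\kappa(1)}{q}\;,
\]
and the cost is $(1-1/q)\,n\,(1-\kappa(1))$. This is strictly below the stated threshold, whereas the cost of $\bld c$ is the number of errors.
\qed

Neither bound depends on the number of hidden symbols or of local codes. In particular, any system of $\ff$-linear checks of degree at most three, with any number of hidden symbols in $\ff$, corrects fewer than $6n/\dd$ errors. This covers the cascaded polytope of~\cite{SFBG} for every parity-check matrix over $\ff$, and hence also the polytopes shown there to be equivalent to it.

\subsection*{Proof of Proposition~\ref{prop:kernels}}

In both parts we use the fact that the sum of a character over a subgroup is non-negative.

\subsubsection*{The first kernel}

Let $a=\lfloor(\dd-1)/(s+1)\rfloor$. Write $P(a',s',\ell)$ for the probability that $\ell$ draws without replacement, from an urn with $a'$ white and $s'$ black balls, are all white; put $P(a',s',\ell)=0$ for $\ell>a'$. Define $\kappa(\ell)=P(a,s,\ell)$. This is a kernel, and
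\[
1-\kappa(1)=\frac{s}{a+s}\le\frac{s}{a+1}\le\frac{s(s+1)}{\dd}\;.
\]

Let $V$ be the $\kk$-span of the words of $\cD$ of weight at most $a$. Any $s+1$ such words have a non-trivial $\kk$-linear combination in $\code^\perp$. It has weight at most $(s+1)a<\dd$, so it is zero. Hence $\dim_\kk V\le s$. We will construct a random subspace $V'\subseteq V$ with
\begin{equation}
\forall\bld u\in V,\quad\Pr(\bld u\in V')=\kappa(\wt(\bld u))\;.
\label{eq:survival}
\end{equation}
The sum in~(\ref{eq:positive}) is then the expectation of $\sum_{\bld u\in V'}\psi(\bld u\cdot\bld z)$, and so is non-negative.

Start with $V'=V$ and an urn with $a$ white and $s$ black balls, and visit the positions $i=1,\dots,n$ in turn. If all words of $V'$ vanish at $i$, do nothing. Otherwise draw a ball and discard it; if it is black, replace $V'$ by $\{\bld u\in V':u_i=0\}$. Each black ball lowers the dimension. So the urn always holds at least $\dim_\kk V'$ black balls, and every draw is possible.

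Fix $\bld u\ne\bld0$. Suppose that at some stage $\bld u\in V'$, that $\ell$ of its non-zero positions are still unvisited, and that the urn holds $a'$ white and $s'$ black balls. We claim that $\bld u$ survives to the end with probability $P(a',s',\ell)$. This is clear after the last position, and we use backward induction. A position without a draw changes nothing. If the next position $i$ has $u_i\neq0$, a white ball is needed, and the probability is
\[
\frac{a'}{a'+s'}P(a'-1,s',\ell-1)=P(a',s',\ell)\;.
\]
If $u_i=0$ and a ball is drawn, then $\bld u$ survives this step, and the probability is
\[
\frac{a'}{a'+s'}P(a'-1,s',\ell)+\frac{s'}{a'+s'}P(a',s'-1,\ell)\;.
\]
(Terms with coefficient zero are omitted.) For $\ell>a'$ this is zero. For $\ell\le a'$ it is the probability that draws $2,\dots,\ell+1$ are white, which is $P(a',s',\ell)$ by symmetry. The claim follows, and gives~(\ref{eq:survival}).

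\subsubsection*{The second kernel}

Now let $a=\lfloor(\dd-1)/4\rfloor$ and $\rho=(nM^2)^{-4/\dd}$. Define $\kappa(0)=1$,
\[
\kappa(\ell)=\frac{n}{n+1}\,\rho^\ell\quad(1\le\ell\le a)\;,
\]
and $\kappa(\ell)=0$ for $\ell>a$. If $a\ge1$, then $1-\kappa(1)\le1-\rho+1/n$, which gives the stated bound. If $a=0$, then $\dd\le4$ and the stated bound is at least $\ln n+1/n\ge1$.

Since $4a<\dd$, the words of $\cD$ of weight at most $2a$ lie in distinct cosets of $\code^\perp$. So there are at most $M$ of them. Choose $I\subseteq\cI$ by including each position independently with probability $\rho$. Let $A_I$ be the set of words of $\cD$ of weight at most $a$ with support in $I$. Then
\[
\Sigma:=\sum_{\bld u\in\cD,\;\wt(\bld u)\le a}\rho^{\wt(\bld u)}\psi(\bld u\cdot\bld z)
=\mathbb{E}\sum_{\bld u\in A_I}\psi(\bld u\cdot\bld z)\;.
\]
The sum over $A_I$ is real, because $A_I=-A_I$, and it is at least $-M$. If $I$ supports no word of $\cD$ with weight in $\{a+1,\dots,2a\}$, then $A_I$ is closed under addition, and the sum is non-negative. The opposite event has probability at most $M\rho^{a+1}\le1/(nM)$. Hence $\Sigma\ge-1/n$. The sum in~(\ref{eq:positive}) equals $(1+n\Sigma)/(n+1)$, and so is non-negative.
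\qed

\section{New Realizations of Reed--Solomon Codes}
\label{sec:new}

Let $x_1,\dots,x_n\in\ff$ be distinct, let $\mu_1,\dots,\mu_n\in\ff$ be non-zero, and let $1\le r<n$. In this section $\code$ is the (generalized) Reed--Solomon code of all $\bld c$ such that
\begin{equation}
\sum_{i\in\cI}\mu_i\,g(x_i)\,c_i=0\quad\mbox{for all }g\in\ff[X],\;\deg g<r\;.
\label{eq:RS}
\end{equation}
It has dimension $k=n-r$ and dual distance $k+1$.

A cascade that tracks $2t$ of the checks~(\ref{eq:RS}) together has $q^{2t}$ states. To use fewer, we build the checks from polynomials of low degree that take few values, and keep only a few traces of each check. Such polynomials are used for the repair of Reed--Solomon codes in~\cite{GW} and~\cite{DM}. Our analysis of products of checks is related to error-correcting pairs~\cite{Pellikaan}, and to the treatment of Reed--Muller codes in~\cite{ASW}.

Below, subspaces and dimensions are over $\ff_p$. Put $h=\lceil3n/r\rceil$ and $\eta=1/(8h)$. The construction uses positive integers $t,B,v$ and subspaces $U,W,W'\subseteq\ff$ such that:
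\begin{itemize}
\item[(A)] $B^v\ge t$ and $|U|\ge4\max\{tvB,\;B^vq/r\}$.
\item[(B)] $W'$ contains every product of one element of $W$ and at most $vB$ elements of $U$, and $\dim W\ge(1-\eta)\dim W'$.
\item[(C)] Either $\dim W'\ge8h$, or $W'$ is a subfield with at least $8h$ elements.
\end{itemize}
Let $W^{(2)}$ be the span of the products of two elements of $W$, and let $\sigma=(2B)^v\dim W^{(2)}$.

\begin{proposition}
\label{prop:construction}
If (A)--(C) hold, then $\code$ has an $\ff_p$-linear realization of size at most $2hq^4|U|^tp^\sigma$ which corrects $t$ errors.
\end{proposition}

Before giving the construction, we choose its parameters.

\begin{theorem}
\label{thm:RS}
Let $t\ge2$ and $r\ge32t^2$, and put $Q=32t^2q/r$. Then $\code$ has an $\ff_p$-linear realization which corrects $t$ errors, with either of the following bounds on its size.
\begin{enumerate}
\item $2hq^4|\kk|^{3t}$, for any subfield $\kk\subseteq\ff$ with $|\kk|\ge Q$.
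\item $2hq^4p^{\,17hJ\,16^v\,t}$, where $J=\lceil\log_pQ\rceil$ and $v=\lceil\sqrt{\log_2t}\,\rceil$.
\end{enumerate}
\end{theorem}

\emph{Proof:}
Note that $8h\le32q/r\le Q\le q$.
\begin{enumerate}
\item Take $U=W=W'=\kk$, $v=1$ and $B=t$. Then (A)--(C) hold, and $p^\sigma=|\kk|^{2t}$.

\item Take $B=\lceil t^{1/v}\rceil$. Then $B\le2^v$ and $t\le B^v\le2^vt$. Also $vB\le4^v\le8t$, because $2\sqrt{\log_2t}\le1+\log_2t$.

Write $\ff=\ff_p(\theta)$, and let $\Theta_a$ be the span of $1,\theta,\dots,\theta^{a-1}$. It has dimension $\min\{a,m\}$, and $\Theta_a\Theta_{a'}\subseteq\Theta_{a+a'}$. With $a=vBJ$, take
\[
U=\Theta_J\;,\quad W=\Theta_{8ha}\;,\quad W'=\Theta_{(8h+1)a}\;.
\]
Since $J\le m$, we have $|U|\ge Q$, which gives (A). Condition (B) holds because $\dim W/\dim W'\ge8h/(8h+1)$. Condition (C) holds because either $W'=\ff$ or $\dim W'=(8h+1)a$. Finally,
\[
\sigma\le4^vt\cdot16ha\le16hJ\,16^v\,t
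\]
and $|U|^t=p^{Jt}$.
\qed
\end{enumerate}

\subsection*{Proof of Proposition~\ref{prop:construction}}

\subsubsection*{A polynomial with values in $U$}

We recall a classical fact. The monic polynomial whose roots are the elements of a subspace of $\ff$ is a linear combination of $X,X^p,X^{p^2},\dots$~\cite[Sec.~3.4]{LN}. Let $N$ be this polynomial for $U$, and let $L$ be the one for the subspace $N(\ff)$. Then $\deg L=q/|U|$. The coefficient $\lambda_0$ of $X$ in $L$ is non-zero, since $0$ is a simple root.

The polynomial $L(N(X))$ is monic of degree $q$ and vanishes on $\ff$, so it equals $X^q-X$. Thus
\[
N(L(N(X)))=N(X^q-X)=N(X)^q-N(X)\;,
\]
and so $N(L(X))=X^q-X$. Hence $L(\ff)\subseteq U$. As $L$ has $q/|U|$ roots, it is an $\ff_p$-linear map of $\ff$ onto $U$.

\subsubsection*{The realization}

For $\alpha\in\ff$ and a vector $\bld e=(e_0,\dots,e_{v-1})$ of non-negative integers, define
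\[
\phi_{\alpha,\bld e}(X)=\prod_{l=0}^{v-1}L\big(\alpha X^{B^l}\big)^{e_l}\;.
\]
This serves as a substitute for the monomial whose exponent has base-$B$ digits $\bld e$. Let
\[
\cA_\alpha=\Big\{\sum_{\bld e\in\{0,\dots,B-1\}^v}a_{\bld e}\,\phi_{\alpha,\bld e}\;:\;a_{\bld e}\in W\Big\}\;.
\]
By (B), the polynomials in $\cA_\alpha$ map $\ff$ into $W'$. By (A), their degrees are at most $(B^v-1)q/|U|<r/4$.

Condition (A) gives $r\ge4t$, so $\lfloor r/2\rfloor\ge r/3$. We can therefore partition $\cI$ into sets $Y_1,\dots,Y_h$, possibly empty, of size at most $r/2$. For $\alpha\in\ff$, $1\le\ell\le h$ and $T\in U^t$, put
\[
Z=\{i\in Y_\ell:L(\alpha x_i)\mbox{ is not an entry of }T\}
\]
and $\Lambda(X)=\prod_{i\in Z}(X-x_i)$. For $\beta\in\ff$, let $\cD(\alpha,\beta,\ell,T)$ be the additive code of all $\bld z$ such that
\begin{equation}
\sum_{i\in\cI}\Tr\big(\beta\mu_i\Lambda(x_i)\,g(x_i)\,g'(x_i)\,z_i\big)=0
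\label{eq:checks}
\end{equation}
for all $g,g'\in\cA_\alpha$. This code contains $\code$, because $\deg(\Lambda gg')<r$. Each product $gg'$ is a combination, with coefficients in $W^{(2)}$, of the $\phi_{\alpha,\bld e}$ with $\bld e\in\{0,\dots,2B-2\}^v$. So the code has index at most $p^\sigma$ in $\ff^n$.

The realization consists of the cascades of these $hq^2|U|^t$ codes, together with the cascades of the $r$ single checks~(\ref{eq:RS}) with $g=1,X,\dots,X^{r-1}$. Its size is at most
\[
hq^2|U|^t\cdot nqp^\sigma+rnq^2\le2hq^4|U|^tp^\sigma\;.
\]
We now fix $\bld c$, a point of $\cP$, and $E\subseteq\cI$ with $|E|=t$, and verify~(\ref{eq:criterion}).

\subsubsection*{Interpolation on $E$}

Consider the $t\times t$ matrix with entries $\phi_{\alpha,\bld e}(x_i)$, where $i\in E$ and $\bld e$ runs over the base-$B$ digit vectors of $e=0,\dots,t-1$. As a polynomial in $\alpha$,
\[
\phi_{\alpha,\bld e}(x_i)=(\lambda_0\alpha)^{e_0+\dots+e_{v-1}}\,x_i^{\,e}+\mbox{higher terms}\;.
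\]
The determinant is therefore a non-zero polynomial in $\alpha$: its lowest coefficient is a power of $\lambda_0$ times a Vandermonde determinant. Its degree is at most $tvBq/|U|\le q/4$. Call $\alpha\in\ff$ \emph{good} if it is not a root. At least $3q/4$ values are good.

Let $\alpha$ be good and $E'\subseteq E$. The rows indexed by $E'$ are independent over $\ff$, so they contain a non-singular $|E'|\times|E'|$ submatrix. Combining its columns with coefficients in $W$, we obtain
\begin{equation}
\dim\{(g(x_i))_{i\in E'}:g\in\cA_\alpha\}\ge|E'|\dim W\;.
\label{eq:interpolation}
\end{equation}

\subsubsection*{An inequality for one cascade}

For $\xi\in\ff$, let $\rad(\xi)$ be the dimension of the radical
\[
\{a\in W':\Tr(\xi aa')=0\mbox{ for all }a'\in W'\}\;.
\]
If $\xi$ is uniform in $\ff$, then each non-zero $a\in W'$ lies in the radical with probability $1/|W'|$. So the mean of $\rad(\xi)$ is less than $1$. If $W'$ is a field, the radical is $\{0\}$ or $W'$, and the mean is $\dim W'/|W'|$. In both cases of (C),
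\begin{equation}
\mathbb{E}_\xi\rad(\xi)\le\eta\dim W'\;.
\label{eq:radical}
\end{equation}

Fix a good $\alpha$ and any $\ell$, and take $T=(L(\alpha x_i))_{i\in E}$. Then $Z\cap E=\emptyset$. Let $\bld z\in\cD(\alpha,\beta,\ell,T)$, and put $S=\supp(\bld z)\setminus Z$ and $\xi_i=\beta\mu_i\Lambda(x_i)z_i$. On $(W')^S$, consider the symmetric bilinear form $\sum_{i\in S}\Tr(\xi_ia_ia_i')$. Its radical has dimension $\sum_{i\in S}\rad(\xi_i)$. By~(\ref{eq:checks}), the subspace $A=\{(g(x_i))_{i\in S}:g\in\cA_\alpha\}$ is orthogonal to itself. Hence
\[
\dim A\le\dim A^\perp\le|S|\dim W'-\dim A+\sum_{i\in S}\rad(\xi_i)\;.
\]
Using~(\ref{eq:interpolation}) with $E'=S\cap E$, we get
\begin{equation}
2\,|\supp(\bld z)\cap E|\dim W\le\sum_{i\in S}\big(\dim W'+\rad(\xi_i)\big)\;.
\label{eq:one}
\end{equation}

\subsubsection*{Averaging over the cascades}

Apply~(\ref{eq:one}) to the random word~(\ref{eq:marginals}) of this cascade, and take expectations. Both sides are sums of functions of single coordinates of $\bld z$, and the law of each coordinate is the same for every $\beta$. We may therefore average over $\beta\in\ff$ using~(\ref{eq:radical}). With (B), this gives
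\begin{equation}
2(1-\eta)\,\eps(E)\le(1+\eta)\big(\eps(E)+\eps(\bar E\setminus Z)\big)\;.
\label{eq:averaged}
\end{equation}

Now choose a good $\alpha$ and an index $\ell$ uniformly and independently. Let $i\in\bar E$. For each $i'\in E$, exactly $q/|U|$ values of $\alpha\in\ff$ satisfy $L(\alpha x_i)=L(\alpha x_{i'})$. So $L(\alpha x_i)$ is an entry of $T$ for at most $tq/|U|\le q/4$ values, which is less than half of the good ones. Thus $i\in Z$ with probability at least $1/(2h)=4\eta$. Averaging~(\ref{eq:averaged}), we obtain
\[
(1-3\eta)\,\eps(E)\le(1+\eta)(1-4\eta)\,\eps(\bar E)\;.
\]
Since $(1+\eta)(1-4\eta)<1-3\eta$, this proves~(\ref{eq:criterion}).
\qed

\section{Decoders of Polynomial Size}
\label{sec:poly}

We now return to the question in the introduction.

\begin{theorem}
\label{thm:main}
Fix $\gamma>0$ and an integer $b\ge5$. Let $\code$ be a Reed--Solomon code over the field of size $q=p^m$, with $k\ge\gamma q$ and $n-k\ge\gamma q$. Let $t^*$ be the largest number of errors corrected by a group realization of $\code$ of size at most $q^b$. Then, with constants depending only on $\gamma$ and $b$:
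\begin{enumerate}
\item $t^*=O(m\min\{m,\log p\})$. An $\ff$-linear realization of size at most $q^b$ corrects fewer than $b(b+1)/\gamma$ errors.
\item $t^*\ge m\,2^{-O(\sqrt{\log m})}$ for all sufficiently large $m$.
\item $t^*=\Omega(m/\log m)$ if $p=2$ and $m$ is a sufficiently large power of two.
\end{enumerate}
\end{theorem}

\emph{Proof:}
We have $n/\dd\le1/\gamma$ and $M\le q^b$. Part 1 follows from the two bounds of Theorem~\ref{thm:bounds}, with $s=bm$ in general, and with $s=b$ and $\kk=\ff$ in the $\ff$-linear case.

For the other parts, let $2\le t\le m$. When $m$ is large, $r\ge\gamma2^m\ge32t^2$ and $2h\le8/\gamma\le\sqrt q$. So it suffices to make the last factor in a bound of Theorem~\ref{thm:RS} at most $\sqrt q$. Since $Q\le32t^2/\gamma$, we have $17hJ\,16^v\le2^{c\sqrt{\log m}}$ for a constant $c$. Taking $t=\lfloor m\,2^{-1-c\sqrt{\log m}}\rfloor$ proves part 2. In part 3 the subfields have sizes $2,4,16,256,\dots$, so one of them has $Q\le|\kk|<Q^2$. Then $|\kk|^{3t}\le(32m^2/\gamma)^{6t}$, which is at most $\sqrt q$ for $t$ up to a constant multiple of $m/\log m$.
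\qed

In characteristic two, with $m$ a power of two, Reed--Solomon codes thus come within a factor $O(\log\log n)$ of the second bound of Theorem~\ref{thm:bounds}. Other codes attain it up to a constant factor.

\begin{theorem}
\label{thm:tight}
For all large $n$ and all integers $t$ with $\ln n\le t\le n^{1/3}$, there is a binary linear code of length $n$ and rate $1-o(1)$, with $\dd\ge n/40$, which has a realization with $M\le2^{40t+1}$ that corrects $t$ errors.
\end{theorem}

\emph{Proof:}
There is a binary $[80t,40t]$ code $\code_0$ of distance greater than $4t$ whose non-zero dual words have weights between $4t$ and $76t$. Indeed, at most $2^{23t}$ words of length $80t$ have weight at most $4t$, so a random parity-check matrix fails with probability at most $3\cdot2^{-17t}$.

Let $R=\lceil200\,t\ln n\rceil$, and take independent uniformly random maps $\varphi_1,\dots,\varphi_R:\cI\to\{1,\dots,80t\}$. Let $\cD_j$ consist of the words whose $80t$ sums over the fibers of $\varphi_j$ form a word of $\code_0$. Realize $\code=\bigcap_j\cD_j$ by the cascades of the $\cD_j$. Then $M\le2^{40t+1}$, and the redundancy is at most $40tR=o(n)$.

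The dual words are $(\sum_jg_j(\varphi_j(i)))_{i\in\cI}$ with $g_j\in\code_0^\perp$. For fixed $g_j$, not all zero, the entries are independent, and each equals $1$ with probability at least $1/20$. By the Chernoff bound, $\dd\ge n/40$ except with probability at most $2^{40tR}e^{-n/160}=o(1)$.

For $|E|=t$, put $X_j=\{i\in\cI:\varphi_j(i)\in\varphi_j(E\setminus\{i\})\}$. A given $i$ lies in $X_j$ with probability at most $1/80$. By Hoeffding's inequality, it lies in more than $R/10$ of the $X_j$ with probability at most $n^{-3t}$. So we may fix the maps such that $\dd\ge n/40$ and this happens for no pair $(E,i)$.

Let $S$ be the support of a word of $\cD_j$. If some fiber sum is non-zero, then $|S|>4t$, so $|S\cap E|\le|S\cap\bar E|/3$. Otherwise, every $i\in(S\cap E)\setminus X_j$ shares its fiber with an element of $S\cap\bar E\cap X_j$. These elements are distinct for distinct $i$, so $|S\cap E|\le|S\cap X_j|$. In both cases
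\[
|S\cap E|\le\tfrac13|S\cap\bar E|+|S\cap X_j|\;.
\]
Applying~(\ref{eq:marginals}) and averaging over $j$ gives
\[
\eps(E)\le\tfrac13\,\eps(\bar E)+\tfrac1{10}\big(\eps(E)+\eps(\bar E)\big)\;,
\]
which implies~(\ref{eq:criterion}) with $\vartheta=1/2$.
\qed

Theorem~\ref{thm:main} determines when $t^*$ is bounded, and shows that $t^*=(\log n)^{1-o(1)}$ in fixed characteristic. It does not give the exact order of $t^*$. When $p$ is very large, it leaves a gap between $m^{1-o(1)}$ and $O(m^2)$. The proof of Theorem~\ref{thm:bounds} uses the group structure of the local codes, and we do not know whether its logarithmic bound holds for arbitrary linear programs of polynomial size.

\end{document}
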